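# Stable self-sustained stationary firing in population density dynamics needs five point delays, and five can suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer function derived by Falorsi, Vinci and Mattia for refractory integrate-and-fire populations contains a threshold-noise term that does not decay at high frequency. We determine the limit this term sets on the stability of self-sustained firing, that is, of active stationary states with subthreshold drive and no external noise. We consider strongly connected networks in the diffusion approximation, with finitely many positive point delays. We show that a state that is stable in the rate model can be stabilized by delays from a given finitely generated group if and only if the group satisfies a Diophantine condition with exponent $1/4$. The condition is independent of the neuron model, the synaptic weights and the refractory periods. It always fails for four or fewer delays, and every self-sustained state then has infinitely many unstable poles. Five delays admit a stable state exactly when their ratios are badly approximable. For such delays and any refractory period, we construct a stable leaky integrate-and-fire population. The stable states we construct have no spectral gap. We prove that the nonlinear dynamics nevertheless returns to them after every small smooth input pulse.

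## 1 Introduction

The population density approach replaces a large ensemble of integrate-and-fire neurons with a Fokker–Planck equation for the distribution of membrane potentials [1, 2, 3]. We consider finitely many interacting populations. Population $i$ has a reflecting barrier $\alpha_i$, a threshold $\theta_i$, a reset $H_i\in[\alpha_i,\theta_i)$ and a refractory period $\tau_i\ge0$. Its intrinsic drift $A_i(v)$ includes any constant external current.

There is a finite nonempty set of connections. Connection $e$ runs from population $j(e)$ to population $i(e)$ with delay $\delta_e>0$. Per unit of presynaptic rate, it contributes a drift $b_e(v)$ of either sign and a diffusion coefficient $d_e(v)>0$. For example, $K$ current-based contacts of efficacy $J$ give $b_e=KJ$ and $d_e=KJ^2/2$. All coefficients are smooth on the closed voltage interval. Self-connections and parallel connections are allowed, and the graph is assumed strongly connected.

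Writing $\nu_j$ for the firing rates and primes for $\partial_v$, the probability current is

$$
\mathcal J_i=A_ip_i+\sum_{i(e)=i}\nu_{j(e)}(t-\delta_e)\,\mathcal S_ep_i,\qquad \mathcal S_ep:=b_ep-(d_ep)'. \tag{1.1}
$$

We use the Fokker–Planck equation in integrated form, which incorporates reflection and reinjection:

$$
\partial_t\int_{\alpha_i}^v p_i+\mathcal J_i(t,v)=\nu_i(t-\tau_i)\mathbf 1_{v>H_i},\qquad p_i(t,\theta_i)=0,\qquad \nu_i(t)=\mathcal J_i(t,\theta_i). \tag{1.2}
$$

The first equation is imposed for $v\ne H_i$. Densities are continuous, and $C^1$ on each side of $H_i$. The mass $\int p_i+\int_{t-\tau_i}^t\nu_i$ is conserved and normalized to one.

All the noise in (1.1) is recurrent. We call a stationary state $(\phi_i,\bar\nu_i)$ **self-sustained** if $\bar\nu_i>0$ and $A_i(\theta_i)<0$ for every $i$. A neuron cut off from the network then never reaches threshold.

### 1.1 Stability of self-sustained activity

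Whether a network can maintain asynchronous firing on its own has been studied through simulations and mean-field arguments [7, 8]. Stationary states do not depend on the delays, but their stability does. For one refractory population with one delay, Falorsi, Vinci and Mattia [1, Section 4] reduce the spectral problem to an equation $\mathcal H(s)=\mathrm e^{s\delta}$. They isolate a threshold-noise term in $\mathcal H$, and follow the leading poles numerically as the refractory period changes. Cáceres, Cañizo and Ramos-Lora [6] prove a linear stability criterion for the leaky model with constant diffusion, where this term is absent.

It is known that the response to a modulated variance does not vanish at high frequency [4, 5]. Closest to our mechanism is the single-delay analysis of Brunel and Hakim [2, Eq. (20)]. Their high-frequency eigenvalue equation has a constant term, equal to one without external noise, and a correction of order $\omega^{-1/2}$.

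Such an equation is of critical neutral type. Sensitivity to rational relations among delays goes back at least to [9]. Chains of poles approaching the imaginary axis are located in [10] for fractional systems with commensurate delays. Lapidus and van Frankenhuysen [11] relate the distance between the zeros of a Dirichlet polynomial and its critical line to simultaneous Diophantine approximation. We borrow that idea in Section 3.

Here we find exactly which delays are compatible with stable self-sustained firing. At frequency $\omega$, subthreshold drift produces a gain of order $\omega^{-1/2}$. A phase mismatch $\varepsilon$ among the delays produces a loss of order $\varepsilon^2$. With $r$ delays, Dirichlet's principle gives frequencies at which $\varepsilon\lesssim\omega^{-1/(r-1)}$. Gain and loss therefore balance at $r=5$.

Section 2 derives the high-frequency response, and Section 3 proves the lower bound. Section 4 contains the main constructions. It shows that the arithmetic obstruction is the only one for states that are stable in the rate model, and that the bound of five delays is attained. The appendices contain the resolvent estimates and the nonlinear arguments.

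## 2 Linearizing the network

Fix a self-sustained state and set

$$
a_i=A_i+\sum_{i(e)=i}\bar\nu_{j(e)}b_e,\qquad D_i=\sum_{i(e)=i}\bar\nu_{j(e)}d_e .
$$

The stationary equation is $a_i\phi_i-(D_i\phi_i)'=\bar\nu_i\mathbf 1_{v>H_i}$. It gives $\phi_i>0$ on $[\alpha_i,\theta_i)$ and $\phi_i'(\theta_i)=-\bar\nu_i/D_i(\theta_i)$. Hence a perturbation that vanishes at $\theta_i$ and is small in $W^{1,\infty}$ preserves positivity.

We write $\mathbb C_+=\{\operatorname{Re}s\ge0\}$ and use the principal square root.

### 2.1 Response of a single population

We drop the index $i$. Let $\mathbb B$ be the Banach algebra of functions on $[\alpha,\theta]$, continuous except for a possible jump at $H$, with finite norm

$$
\|f\|_*=\|f\|_\infty+\sup_{v<\theta}\frac{|f(v)-f(\theta)|}{\theta-v}.
$$

Let $\mathbb B^1$ consist of the functions $q(v)=-\int_v^\theta q'$ with $q'\in\mathbb B$, normed by $\|q'\|_*$.

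An additional current $f\mathrm e^{st}$ produces perturbations $q\mathrm e^{st}$ of the density and $n\mathrm e^{st}$ of the rate, satisfying

$$
s\int_\alpha^v q+aq-(Dq)'+f=n\mathrm e^{-s\tau}\mathbf 1_{v>H},\qquad n=f(\theta)-D(\theta)q'(\theta). \tag{2.1}
$$

As in [1], let $\psi(v,s)$ solve $D\psi''+a\psi'=s\psi$ with $\psi(\alpha)=1$ and $\psi'(\alpha)=0$. Put $\Delta(s)=\psi(\theta,s)-\mathrm e^{-s\tau}\psi(H,s)$.

**Lemma 2.1.** *For $s\in\mathbb C_+\setminus\{0\}$ and $f\in\mathbb B$, problem (2.1) has a unique solution $q=\mathcal Q(s)f\in\mathbb B^1$, $n=\mathcal N(s)f$, and*

$$
\mathcal N(s)f=\frac1{\Delta(s)}\int_\alpha^\theta\psi'(v,s)f(v)\,dv. \tag{2.2}
$$

*Both operators extend holomorphically to a neighborhood of $\mathbb C_+$. On $\mathbb C_+$,*

$$
\|\mathcal Q(s)f\|_{\mathbb B^1}\le C\|f\|_*,\qquad |\mathcal N(s)f-f(\theta)|\le C(1+|s|)^{-1/2}\|f\|_*. \tag{2.3}
$$

*Expression (2.2) is also holomorphic for $\operatorname{Re}s\ge-1$ and $|s|$ large. There, if $f$ is $C^2$ near $\theta$,*

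$$
\mathcal N(s)f=f(\theta)-f'(\theta)\sqrt{D(\theta)/s}+O(|s|^{-1}). \tag{2.4}
$$

The proof is in Appendix A.

### 2.2 The characteristic matrix

For a connection $e$ from $j$ to $i$, define

$$
\mathcal H_e(s)=\frac{\bar\nu_j}{\bar\nu_i}\,\mathcal N_i(s)\mathcal S_e\phi_i,\qquad M(s)_{ij}=\sum_{e:j\to i}\mathcal H_e(s)\,\mathrm e^{-s\delta_e}.
$$

By Lemma 2.1, for $s\in\mathbb C_+\setminus\{0\}$ the linearized network has a mode with rate perturbations $\bar\nu_ix_i\mathrm e^{st}$ exactly when $x=M(s)x$. We call the zeros of $\det(\mathrm{Id}-M(s))$ the **poles** of the state. A pole is **unstable** if its real part is positive.

For one population with constant $b_e,d_e$, integrating (2.2) by parts gives the transfer function of [1], boundary terms included.

**Lemma 2.2.** *For $e:j\to i$, set*

$$
\pi_e=\frac{\bar\nu_jd_e(\theta_i)}{D_i(\theta_i)}>0,\qquad \kappa_i=-\frac{A_i(\theta_i)}{\sqrt{D_i(\theta_i)}}>0 .
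$$

*As $|s|\to\infty$ in $\operatorname{Re}s\ge-1$,*

$$
\mathcal H_e(s)=\pi_e+O(|s|^{-1/2}),\qquad \sum_{i(e)=i}\mathcal H_e(s)=1+\frac{\kappa_i}{\sqrt s}+O(|s|^{-1}). \tag{2.5}
$$

*Proof.* The first formula follows from (2.4) and $\mathcal S_e\phi_i(\theta_i)=\bar\nu_id_e(\theta_i)/D_i(\theta_i)$. By the stationary equation,

$$
\bar\nu_i^{-1}\sum_{i(e)=i}\bar\nu_{j(e)}\mathcal S_e\phi_i=\mathbf 1_{v>H_i}-A_i\phi_i/\bar\nu_i .
$$

At $\theta_i$ this function has value $1$ and derivative $A_i(\theta_i)/D_i(\theta_i)$. Now apply (2.4) again. ∎

The synaptic drifts $b_e$ cancel from $\kappa_i$, so inhibition cannot change its sign.

Let $P(s)_{ij}=\sum_{e:j\to i}\pi_e\mathrm e^{-s\delta_e}$. Then $M(s)=P(s)+O(|s|^{-1/2})$, and $P(0)$ is an irreducible stochastic matrix. Let $(\rho_i)$ be its invariant probability vector, and put $\rho_e=\rho_{i(e)}\pi_e$. The weights $\rho_e$ entering population $i$ sum to $\rho_i$, and so do those leaving it.

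Vector and matrix norms will refer to $\langle x,y\rangle=\sum_i\rho_ix_i\bar y_i$. With $\delta_*=\min_e\delta_e$, Jensen's inequality gives

$$
\|P(s)\|\le\mathrm e^{-\delta_*\operatorname{Re}s}\qquad(s\in\mathbb C_+). \tag{2.6}
$$

Expanding the squares gives

$$
\operatorname{Re}\langle(\mathrm{Id}-P(\mathrm i\omega))x,x\rangle=\tfrac12\sum_e\rho_e\,\big|\mathrm e^{-\mathrm i\omega\delta_e}x_{j(e)}-x_{i(e)}\big|^2 . \tag{2.7}
$$

## 3 Spectrum of the coupled network

**Definition 3.1.** Let $\Gamma\subset\mathbb R$ be the additive group generated by positive numbers $\ell_1,\dots,\ell_r$, and set

$$
\varepsilon(\omega)=\max_l\operatorname{dist}(\omega\ell_l,2\pi\mathbb Z).
$$

We call $\Gamma$ **non-resonant** if $\liminf_{\omega\to\infty}\omega^{1/4}\varepsilon(\omega)>0$, and **resonant** otherwise.

Changing the generators changes $\varepsilon$ by bounded factors, so this is a property of $\Gamma$. The same is true of replacing $\omega$ with the nearest multiple of $2\pi/\ell_1$, in the sense that $\varepsilon$ increases by at most a bounded factor. Non-resonance is therefore equivalent to

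$$
\inf_{k\ge1}\ k^{1/4}\max_l\operatorname{dist}(k\ell_l/\ell_1,\mathbb Z)>0 . \tag{3.1}
$$

The infimum may replace the lower limit because a term that vanishes at $k$ vanishes at every multiple of $k$.

### 3.1 Poles near the imaginary axis

Put $\kappa=\sum_i\rho_i\kappa_i$ and $\bar\delta=\sum_e\rho_e\delta_e$.

**Lemma 3.2.** *Suppose all delays lie in $\Gamma$. Whenever $h:=\varepsilon(\omega)+\omega^{-1/2}$ is small enough, there is a pole $s=\mathrm i\omega+O(h)$ with*

$$
\operatorname{Re}s=\frac{\kappa}{\bar\delta\sqrt{2\omega}}+O\big(\varepsilon(\omega)^2+\omega^{-1}\big). \tag{3.2}
$$

*Proof.* For a small complex vector $y=(y_e)$, consider the matrix with entries $\sum_{e:j\to i}\pi_e\mathrm e^{-y_e}$. The eigenvalue $1$ of $P(0)$ is algebraically simple. It continues to a holomorphic eigenvalue

$$
\Lambda(y)=1-\sum_e\rho_ey_e+O(|y|^2).
$$

By (2.5), we can write $\mathcal H_e=\pi_e\mathrm e^{g_e}$ with $g_e=O(|s|^{-1/2})$ and $\sum_e\rho_eg_e=\kappa s^{-1/2}+O(|s|^{-1})$.

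Choose real $\xi_e=O(\varepsilon(\omega))$ congruent to $\omega\delta_e$ modulo $2\pi$. Then $M(\mathrm i\omega+z)$ is the matrix above with $y_e=z\delta_e+\mathrm i\xi_e-g_e(\mathrm i\omega+z)$. Define

$$
z_0=\bar\delta^{-1}\Big(\kappa(\mathrm i\omega)^{-1/2}-\mathrm i\sum_e\rho_e\xi_e\Big)=O(h).
$$

On the disc $|z-z_0|\le h$ we have $1-\Lambda(y)=\bar\delta(z-z_0)+O(h^2)$. Rouché's theorem gives a zero in the disc, and this zero satisfies $z=z_0+O(h^2)$. Taking real parts gives (3.2). ∎

**Remark 3.3.** By Dirichlet's approximation theorem, $\liminf_{\omega\to\infty}\varepsilon(\omega)=0$ for every $\Gamma$. A self-sustained state therefore never has a spectral gap.

### 3.2 The lower bound

**Theorem 3.4.** *Consider a self-sustained state of a network whose delays lie in $\Gamma$.*

1. *If $\Gamma$ is resonant, there are infinitely many unstable poles.*
2. *If $\Gamma$ has $r\le4$ generators, it is resonant. For some $c>0$ and all large $\Omega$, at least $c\,\Omega^{(5-r)/4}$ unstable poles satisfy $|s|\le\Omega$.*

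*Proof.* By (3.2), there is $c_0>0$ such that the pole in Lemma 3.2 is unstable whenever $\omega$ is large and

$$
\varepsilon(\omega)\le c_0\,\omega^{-1/4}. \tag{3.3}
$$

This proves the first statement.

For the second, divide the torus $(\mathbb R/\mathbb Z)^{r-1}$ into $Q^{r-1}$ cubes of side $1/Q$. Some cube contains at least $(K+1)/Q^{r-1}$ of the points $k(\ell_2,\dots,\ell_r)/\ell_1$, where $0\le k\le K$. Subtracting the smallest index from the others, we obtain at least $(K+1)/Q^{r-1}-1$ integers $k\in[1,K]$ with

$$
\varepsilon(2\pi k/\ell_1)\le2\pi/Q .
$$

Taking $K=Q^{r-1}$ and letting $Q\to\infty$ shows that (3.1) fails.

Now take $Q=\lceil CK^{1/4}\rceil$ with $C$ large. At least $cK^{(5-r)/4}$ frequencies $2\pi k/\ell_1$ with $k\le K$ then satisfy (3.3). Apart from a bounded number, each has an unstable pole at distance less than $\pi/\ell_1$ from $2\pi\mathrm ik/\ell_1$. These poles are distinct. ∎

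An unstable pole also implies instability of the nonlinear equation.

**Proposition 3.5.** *If a self-sustained state has an unstable pole, then (1.2) has a nonconstant, nonnegative, normalized solution on $(-\infty,0]$ that converges exponentially to the state as $t\to-\infty$. The rates converge, and the densities converge in $W^{1,\infty}$.*

Time translates of this solution start with histories arbitrarily close to the state and reach a fixed distance from it. The proof is in Appendix B.

## 4 Stabilization by non-resonant delays

Since there is no spectral gap, we need a quantitative condition at high frequency.

**Definition 4.1.** A self-sustained state is **strictly damped** if it has no pole in $\mathbb C_+$ and there is $c>0$ such that

$$
\operatorname{Re}\langle(\mathrm{Id}-M(s))x,x\rangle\ge c\,|s|^{-1/2}|x|^2 \tag{4.1}
$$

for all $x$ and all $s\in\mathbb C_+$ with $|s|$ sufficiently large.

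**Theorem 4.2.** *Suppose the state is strictly damped. Add to each drift $A_i$ a smooth pulse $I_i(t,v)$ supported in $0\le t\le1$. If $\|I\|_{C^3}$ is small enough, then (1.2) has a global, nonnegative, normalized solution equal to the stationary state for $t\le0$. The quantities*

$$
|\nu_i(t)-\bar\nu_i|+\|p_i(t)-\phi_i\|_{W^{1,\infty}}
$$

*are bounded by $C\|I\|_{C^3}$ and tend to zero as $t\to\infty$.*

The proof is in Appendix C. To construct strictly damped states, we use the following bounds. For $s=\sigma+\mathrm i\omega\in\mathbb C_+$ and $\delta>0$,

$$
|1-\mathrm e^{-s\delta}|\ge\max\Big\{1-\mathrm e^{-\sigma\delta},\ \tfrac1\pi\operatorname{dist}(\omega\delta,2\pi\mathbb Z)\Big\}. \tag{4.2}
$$

This follows from $|1-u\mathrm e^{\mathrm i\vartheta}|^2=(1-u)^2+4u\sin^2(\vartheta/2)\ge\sin^2(\vartheta/2)$. Also, for $|\zeta|\le1$,

$$
\operatorname{Re}(1-\zeta)\ge\tfrac12|1-\zeta|^2,\qquad \tfrac12|1+\zeta|\le1-\tfrac18|1-\zeta|^2 . \tag{4.3}
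$$

### 4.1 Arbitrary networks

A **redistribution of delays within $\Gamma$** replaces each connection by finitely many parallel connections. These have coefficients $(w_kb_e,w_kd_e)$, with $w_k>0$ and $\sum_kw_k=1$, and delays in $\Gamma\cap(0,\infty)$. The stationary state and the matrices $P(0)$ and $M(0)$ are unchanged.

The matrix $M(0)$ describes the static response: it is the Jacobian, in relative variables, of the map $\Phi$ from input rates to stationary output rates. We call the state **rate-stable** if every eigenvalue of $M(0)$ has real part less than one. This is the usual linear stability condition for the rate model $\dot\nu=-\nu+\Phi(\nu)$.

**Theorem 4.3.** *For any rate-stable self-sustained state and any $\Gamma$ as in Definition 3.1, the following are equivalent:*

1. *$\Gamma$ is non-resonant.*
2. *Some redistribution of delays within $\Gamma$ makes the state strictly damped.*
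3. *Some redistribution of delays within $\Gamma$ leaves only finitely many unstable poles.*

*Proof.* Clearly 2 implies 3, and Theorem 3.4 shows that 3 implies 1.

Assume 1. We give every connection the same delay distribution, with Laplace transform $m(s)$. Then $M=m\mathcal H$, where $\mathcal H(s)_{ij}=\sum_{e:j\to i}\mathcal H_e(s)$. By (2.3) and (2.6), there are constants $B,C_0$ such that

$$
\|\mathcal H(s)\|\le\min\{B,\ 1+C_0|s|^{-1/2}\}\qquad(s\in\mathbb C_+).
$$

*Step 1: a continuous distribution.* Let $m_0(s)=(1+sT)^{-1}$, the transform of the exponential distribution with mean $T$. If $|1+sT|\ge2B$, then $\|m_0\mathcal H\|\le1/2$. Otherwise $|s|\le2B/T$, and

$$
\mathrm{Id}-m_0\mathcal H=m_0\big[(1+sT)\mathrm{Id}-M(0)+O(1/T)\big].
$$

Rate-stability bounds $(z\,\mathrm{Id}-M(0))^{-1}$ on $\operatorname{Re}z\ge1$. We can therefore fix $T$ and $K$ such that

$$
\|(\mathrm{Id}-m_0\mathcal H)^{-1}\|\le K\quad\text{on }\mathbb C_+ .
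$$

Fix $\eta\in(0,1)$ with $3\eta BK<1$.

*Step 2: damping the high frequencies.* For a positive integer $L$, let $\mathcal L$ be the list $\ell_1,\dots,\ell_r,L\ell_1,\dots,L\ell_r$. We claim that

$$
\max_{\delta\in\mathcal L}|1-\mathrm e^{-s\delta}|\ge cL|s|^{-1/4}\qquad(s\in\mathbb C_+,\ |s|\ge S_L), \tag{4.4}
$$

with $c>0$ independent of $L$.

If $\sigma\ge1$ or $\varepsilon(\omega)\ge\pi/L$, then (4.2) bounds the left side below by a positive constant depending on $L$. This suffices when $|s|$ is large. In the remaining case,

$$
\operatorname{dist}(L\omega\ell_l,2\pi\mathbb Z)=L\operatorname{dist}(\omega\ell_l,2\pi\mathbb Z)\quad\text{for every }l.
$$

The left side is then at least $L\varepsilon(\omega)/\pi$. Since $|s|-1\le|\omega|\le|s|$, non-resonance proves (4.4).

Define

$$
m_2(s)=\frac{\mathrm e^{-s\ell_1}}{2r}\sum_{\delta\in\mathcal L}\frac{1+\mathrm e^{-s\delta}}2 .
$$

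This is the transform of a finitely supported distribution on $\Gamma\cap(0,\infty)$. By (4.3) and (4.4), we have $|m_2(s)|\le1-c'L^2|s|^{-1/2}$ for $|s|\ge S_L$, where $c'=c^2/(16r)$.

Fix $L$ with $\eta c'L^2\ge C_0+1$. Let $m_1$ be the transform of any probability distribution on $(0,\infty)$, and put $m=(1-\eta)m_1+\eta m_2$. For $s\in\mathbb C_+$ with $|s|\ge S_L$,

$$
\|m\mathcal H\|\le\big(1-(C_0+1)|s|^{-1/2}\big)\big(1+C_0|s|^{-1/2}\big)\le1-|s|^{-1/2}.
$$

This gives (4.1) and excludes poles in that region, whatever $m_1$ is.

*Step 3: the remaining frequencies.* A non-resonant group is not cyclic, so it is dense in $\mathbb R$. Truncate the exponential distribution and round it to $\Gamma\cap(0,\infty)$. This gives a finitely supported distribution with $|m_1-m_0|\le\eta$ on the half-disc $\{s\in\mathbb C_+:|s|\le S_L\}$.

On this half-disc, $|m-m_0|\le3\eta$. Since $3\eta BK<1$, the matrix $\mathrm{Id}-m\mathcal H$ is invertible there. ∎

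**Remark 4.4.** For one population, rate-stability is also necessary for strict damping. Indeed, $M(s)$ is real on $[0,\infty)$ and tends to zero, so $M(0)\ge1$ forces a pole on that half-line for any delays. Theorem 4.3 thus decides strict damping for every self-sustained state of a single population and every $\Gamma$.

### 4.2 Five delays for LIF neurons

The previous construction uses many delays, even when five numbers generate them all. We now prescribe the delays themselves and use leaky integrate-and-fire (LIF) neurons.

**Theorem 4.5.** *Let $\delta_1,\dots,\delta_r>0$ generate a non-resonant group. Let $\tau_0\ge0$, and let $\pi_1,\dots,\pi_r>0$ sum to one. There is a single LIF population with refractory period $\tau_0$ and exactly $r$ connections, with delays $\delta_k$ and variance fractions $\pi_k$, that has a strictly damped self-sustained state.*

*Proof.* Take

$$
A(v)=-v/\tau_m,\qquad \alpha=H=-R,\qquad \theta\in[0,1],\qquad b_k=0 .
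$$

The last condition corresponds to balanced excitatory and inhibitory contacts. Let $\bar\nu$ be the stationary rate of this neuron with diffusion $1/\tau_m$, and set $d_k=\pi_k/(\tau_m\bar\nu)$. This defines a stationary state of the network, which is self-sustained when $\theta>0$. We choose $R$ large, then $\tau_m$ large, then $\theta>0$ small.

Measure time in units of $\tau_m$, and write $\tau=\tau_0/\tau_m$. Then $M=m\mathcal H$, where

$$
m(s)=\sum_k\pi_k\mathrm e^{-s\delta_k/\tau_m},\qquad \mathcal H(s)=\frac1{\bar\nu\Delta(s)}\int_{-R}^\theta\psi''\phi .
$$

Here $\psi''-v\psi'=s\psi$ and $\phi(v)=\bar\nu\,\mathrm e^{-v^2/2}\int_v^\theta\mathrm e^{u^2/2}du$.

*Step 1: the transfer function.* For smooth $f$, the stationary equation gives

$$
\int_{-R}^\theta(f''-vf')\phi=-f'(-R)\phi(-R)+\bar\nu\big(f(\theta)-f(-R)\big).
$$

Take $f=\psi''$. It satisfies $f''-vf'=(s+2)f$, with $f(-R)=s$ and $f'(-R)=-Rs$. Setting $\beta=R\phi(-R)/(2\bar\nu)$, we recover a special case of the LIF formula in [1]:

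$$
\mathcal H(s)=\frac{s\,(\psi(\theta,s)-1+2\beta)+\theta\,\psi'(\theta,s)}{(s+2)\,(\psi(\theta,s)-\mathrm e^{-s\tau})}. \tag{4.5}
$$

*Step 2: the limiting model.* Let $\theta=\tau=0$ and $\Psi(s)=\psi(0,s)$. Then

$$
1-\mathcal H(s)=\frac{2\,(\Psi(s)-1-\beta s)}{(s+2)(\Psi(s)-1)}. \tag{4.6}
$$

The function $\Psi$ is entire of order $1/2$, and $\Psi(0)=1$. Its zeros are $-\lambda_k$, where $0<\lambda_1<\lambda_2<\cdots$ are the Neumann–Dirichlet eigenvalues of $-\partial_v^2+v\partial_v$ on $(-R,0)$. Hadamard's theorem gives $\Psi(s)=\prod_k(1+s/\lambda_k)$.

The Rayleigh quotient of the function $v$, and l'Hôpital's rule, show that as $R\to\infty$,

$$
\lambda_1\le\frac{\int_0^R\mathrm e^{-v^2/2}dv}{\int_0^Rv^2\mathrm e^{-v^2/2}dv}\to1,\qquad \beta=\frac R2\,\mathrm e^{-R^2/2}\int_0^R\mathrm e^{u^2/2}du\to\frac12 .
$$

Fix $R$ such that $\beta<1/\lambda_1$. For $s\in\mathbb C_+\setminus\{0\}$,

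$$
|\Psi(s)|\ge|1+s/\lambda_1|>|1+\beta s|.
$$

Also $\partial_s\Psi(0)\ge1/\lambda_1>\beta$. Hence (4.6) has no zero in $\mathbb C_+$, including at the origin.

*Step 3: low frequencies.* By the asymptotics in Appendix A, $|\psi(\theta,s)|\ge c\,\mathrm e^{c|s|^{1/2}}$ and $\psi'(\theta,s)/\psi(\theta,s)=\sqrt s+O(1)$ for large $s\in\mathbb C_+$, uniformly in $\theta\in[0,1]$. Thus (4.5) gives $S_0\ge1$, independent of $\theta$ and $\tau\ge0$, such that

$$
\Big|\mathcal H(s)-\frac s{s+2}\Big|\le2\theta|s|^{-1/2}+|s+2|^{-2}\qquad(s\in\mathbb C_+,\ |s|\ge S_0). \tag{4.7}
$$

On the half-disc $|s|\le S_0$, the function $1-m\mathcal H$ converges uniformly to (4.6) as $\theta\to0$ and $\tau_m\to\infty$. Here we use that $\Delta(s)/s$ has no zero in $\mathbb C_+$, as shown in Appendix A. Fix $\tau_m$ so large that this half-disc contains no pole for all sufficiently small $\theta$.

*Step 4: high frequencies.* Non-resonance, (4.2) and (4.3) give $c_1>0$ such that $\operatorname{Re}(1-m(s))\ge c_1|s|^{-1/2}$ for large $s\in\mathbb C_+$. By (4.7),

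$$
\operatorname{Re}(1-m\mathcal H)\ge(c_1-2\theta)|s|^{-1/2}-3|s|^{-1}.
$$

There is therefore $S_1\ge S_0$, independent of $\theta\le c_1/4$, such that (4.1) holds for $|s|\ge S_1$.

*Step 5: intermediate frequencies.* On $\mathbb C_+$ we have $|s+2|^2\ge|s|^2+4$, and hence $|s/(s+2)|\le1-2|s+2|^{-2}$. By (4.7),

$$
|m\mathcal H|\le1-|s+2|^{-2}+2\theta|s|^{-1/2}\qquad(S_0\le|s|\le S_1).
$$

This is less than one when $\theta>0$ is small enough. ∎

### 4.3 The set of admissible delays

Let $\mathcal D_r$ be the set of $(\delta_1,\dots,\delta_r)\in(0,\infty)^r$ for which some network using only these delays has a self-sustained state without unstable poles.

A vector $x\in\mathbb R^4$ is *badly approximable* if $\inf_{k\ge1}k^{1/4}\max_l\operatorname{dist}(kx_l,\mathbb Z)>0$. We use three classical facts [12, 13]. These vectors form a Lebesgue null set. That set has Hausdorff dimension four. It contains every $x$ for which $1,x_1,\dots,x_4$ is a basis of a real number field of degree five.

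**Theorem 4.6.** *A vector belongs to $\mathcal D_r$ if and only if its entries generate a non-resonant group. In particular:*

1. *$\mathcal D_r$ is empty for $r\le4$.*
2. *$\mathcal D_5$ consists of the vectors for which $(\delta_2,\dots,\delta_5)/\delta_1$ is badly approximable. It has measure zero and Hausdorff dimension five, and it contains $(1,2^{1/5},2^{2/5},2^{3/5},2^{4/5})$.*
3. *For $r\ge6$, the set $\mathcal D_r$ has full measure and empty interior.*

*Proof.* The equivalence and statement 1 follow from Theorems 3.4 and 4.5. Statement 2 follows from (3.1) and the facts above.

For $r\ge6$, the points of $[0,1]^{r-1}$ with $\max_l\operatorname{dist}(kx_l,\mathbb Z)<k^{-1/4}$ have measure at most $2^{r-1}k^{-(r-1)/4}$. This is summable in $k$, so the Borel–Cantelli lemma gives (3.1) almost everywhere. Rational vectors are resonant and dense, so the interior is empty. ∎

**Remark 4.7.** Take a strictly damped state and any $\Omega>0$. Round its delays to sufficiently close rational numbers. By continuity, there is still no pole in $\mathbb C_+$ with $|s|\le\Omega$. By Theorem 3.4, there are infinitely many unstable poles outside this half-disc.

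## 5 Discussion

These results set a limit on the spectral stability analysis of [1]. In the self-sustained regime, the threshold-noise term brings the high-frequency loop gain exactly to one. With one delay, no choice of refractory period, drift or synaptic weight can then give stability. With several delays, stability can change while the characteristic function changes arbitrarily little in any bounded part of $\mathbb C_+$. Following finitely many leading poles therefore cannot establish it.

The limit is sharp in two senses. A non-resonant group with five generators can stabilize every rate-stable self-sustained state. Exactly five delays suffice for a suitable LIF population.

The five-delay example uses balanced synapses, a long membrane time constant, reset at the barrier and a resting potential close to threshold. We do not claim that five individual delays suffice for every state. Theorem 4.2 concerns small smooth pulses and gives no decay rate.

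Finally, the results concern the Fokker–Planck model with instantaneous synapses and point delays. External noise or a continuous delay distribution lowers the high-frequency gain below one, and the lower bound then does not apply as stated.

## Appendix A. Estimates for a single population

*Proof of Lemma 2.1.*

**Zeros of $\Delta$.** Put $w=\exp\int_\alpha^v a/D$, so that $(w\psi')'=sw\psi/D$. For $s\in\mathbb C_+\setminus\{0\}$ and $v>\alpha$,

$$
w\operatorname{Re}(\psi'\bar\psi)(v)=\int_\alpha^v w\Big(|\psi'|^2+\frac{\operatorname{Re}s}{D}|\psi|^2\Big)>0 .
$$

Hence $|\psi(\theta)|>|\psi(H)|\ge1$, and $\Delta(s)\ne0$.

At $s=0$ we have $\psi=1$ and $\partial_s\psi'=w^{-1}\int_\alpha^vw/D>0$ for $v>\alpha$. So $\Delta$ has a simple zero there, and the singularity of (2.2) is removable.

**Asymptotics.** Let $x(v)=\int_\alpha^vD^{-1/2}$. The Liouville substitution writes $\psi$ as a fixed smooth positive function times $y(x)$, where $y_{xx}=(s+W(x))y$ and $W$ is bounded. We may take $y(0)=1$, with $y_x(0)$ independent of $s$. The standard estimates [14, §1.7] are

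$$
y=\cosh(x\sqrt s)+O\big(|s|^{-1/2}\mathrm e^{x\operatorname{Re}\sqrt s}\big),\qquad y_x=\sqrt s\sinh(x\sqrt s)+O\big(\mathrm e^{x\operatorname{Re}\sqrt s}\big),
$$

uniformly on bounded intervals of $x$.

For $\operatorname{Re}s\ge-1$ and $|s|$ large, $\operatorname{Re}\sqrt s\ge|s|^{1/2}/2$. Thus $u=\psi/\psi(\theta)$ satisfies

$$
|u|+|s|^{-1/2}|u'|\le C\mathrm e^{-c(\theta-v)|s|^{1/2}},\qquad u'(\theta)=\sqrt{s/D(\theta)}+O(1). \tag{A.1}
$$

In particular, $\Delta/\psi(\theta)=1+O(\mathrm e^{-c|s|^{1/2}})$. Moreover $\int u'=1-u(\alpha)$, and $\int|u'|(\theta-v)^k=O(|s|^{-k/2})$ for $k=0,1,2$. This proves the second bound in (2.3).

Integrating the equation for $u$ gives $s\int u=D(\theta)u'(\theta)+\int(a-D')u'$. Therefore

$$
\int(v-\theta)u'=(\theta-\alpha)u(\alpha)-\int u=-\sqrt{D(\theta)/s}+O(|s|^{-1}).
$$

Taylor's formula for $f$ at $\theta$ now gives (2.4).

**Solvability.** Put $U=\int_\alpha^vq$ and $g=n\mathrm e^{-s\tau}\mathbf 1_{v>H}-f$. The first equation in (2.1) becomes

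$$
sU+aU'-(DU')'=g,\qquad U(\alpha)=U'(\theta)=0. \tag{A.2}
$$

With these boundary conditions, $U\mapsto aU'-(DU')'$ is self-adjoint and strictly positive in $L^2(w^{-1}dv)$. So (A.2) is uniquely solvable for each $n$ and each $s\in\mathbb C_+$.

Multiplying by $\psi'$ and integrating by parts gives $s\psi(\theta)U(\theta)=\int\psi'g$. Evaluating (A.2) at $\theta$ gives $sU(\theta)=n\mathrm e^{-s\tau}-\tilde n$, where $\tilde n=f(\theta)-D(\theta)q'(\theta)$. Together these yield

$$
\psi(\theta)\,\tilde n=n\mathrm e^{-s\tau}\psi(H)+\int\psi'f .
$$

For $s\ne0$, we conclude that $\tilde n=n$ exactly when (2.2) holds. With this choice, $\|g\|_*\le C\|f\|_*$.

**The bound on $\mathcal Q$.** Put $k=(1+|s|)^{1/2}$ and normalize $\|f\|_*=1$. The Green function of (A.2) satisfies

$$
k|G(v,z)|+|\partial_vG(v,z)|\le C\mathrm e^{-ck|v-z|}\qquad(s\in\mathbb C_+). \tag{A.3}
$$

To see this for large $s$, apply the Liouville estimates to the two homogeneous solutions satisfying the left and right boundary conditions. After normalization, they are $O(\mathrm e^{x\operatorname{Re}\sqrt s})$ and $O(\mathrm e^{(x(\theta)-x)\operatorname{Re}\sqrt s})$. Their derivatives obey the same bounds multiplied by $k$. Their Wronskian has modulus at least $ck\,\mathrm e^{x(\theta)\operatorname{Re}\sqrt s}$. For bounded $s$, (A.3) follows from compactness.

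By (A.3), $sU$ and $U'$ are uniformly bounded. By (A.2), so is $U''$. Since

$$
Dq'=sU+(a-D')q-g, \tag{A.4}
$$

it remains to show that $|sU(v)-sU(\theta)|\le C(\theta-v)$. This is immediate for $|s|\le1$.

For $|s|\ge1$, fix a smooth $\zeta$ with $\zeta(\alpha)=0$ and $\zeta=1$ near $\theta$. The function $V=U-g(\theta)\zeta/s$ solves (A.2) with a right side bounded by $C(\theta-v)$. By (A.3),

$$
|sV(v)|\le C(\theta-v+k^{-1}),\qquad |sV'(v)|\le C\big(1+k(\theta-v)\big).
$$

Use the first bound when $\theta-v\ge k^{-1}$, and integrate the second otherwise. This proves the required estimate.

Finally, the resolvent of (A.2) is holomorphic with values in $W^{2,\infty}$. By (A.4), $\mathcal Q$ is holomorphic as an operator from $\mathbb B$ to $\mathbb B^1$. ∎

## Appendix B. Nonlinear instability

*Proof of Proposition 3.5.* We use an exponential series, as in Lyapunov's first method.

By (2.5) and (2.6), each half-plane $\operatorname{Re}s\ge\sigma>0$ contains only finitely many poles, and $(\mathrm{Id}-M)^{-1}$ is bounded there for large $|s|$. Choose a pole $\lambda$ with maximal real part $\sigma_*>0$. Then $(\mathrm{Id}-M)^{-1}$ is bounded on $\operatorname{Re}s\ge2\sigma_*$.

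For $k\in\mathbb N_0^2\setminus\{0\}$, put $s_k=k_1\lambda+k_2\bar\lambda$ and $|k|=k_1+k_2$. We seek

$$
\nu_i=\bar\nu_i\Big(1+\sum_kx_{k,i}\mathrm e^{s_kt}\Big),\qquad p_i=\phi_i+\sum_kq_{k,i}\mathrm e^{s_kt}.
$$

The terms of index $k$ in (1.2) form problem (2.1), with $n=\bar\nu_ix_{k,i}$ and

$$
f_{k,i}=\sum_{i(e)=i}\bar\nu_{j(e)}\mathrm e^{-s_k\delta_e}x_{k,j(e)}\mathcal S_e\phi_i+h_{k,i},
$$

$$
h_{k,i}=\sum_{i(e)=i}\ \sum_{k'+k''=k}\bar\nu_{j(e)}\mathrm e^{-s_{k'}\delta_e}x_{k',j(e)}\,\mathcal S_eq_{k'',i}.
$$

Here $k'$ and $k''$ are nonzero. By Lemma 2.1, it suffices to solve

$$
(\mathrm{Id}-M(s_k))x_k=\big(\bar\nu_i^{-1}\mathcal N_i(s_k)h_{k,i}\big)_i,\qquad q_{k,i}=\mathcal Q_i(s_k)f_{k,i}.
$$

For $|k|=1$ we have $h_k=0$. Take $x_{(1,0)}$ to be a nonzero kernel vector, real if $\lambda$ is real, and let $x_{(0,1)}$ be its conjugate. The coefficients with $|k|\ge2$ are then determined recursively.

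Put $B_l=\sum_{|k|=l}\big(|x_k|+\max_i\|q_{k,i}\|_{\mathbb B^1}\big)$. Each $\mathcal S_e:\mathbb B^1\to\mathbb B$ is bounded, so (2.3) gives

$$
B_l\le C\sum_{l'=1}^{l-1}B_{l'}B_{l-l'}\qquad(l\ge2).
$$

Comparison with the Catalan numbers gives $B_l\le(4C)^{l-1}B_1^l$. The series and their time derivatives therefore converge absolutely for sufficiently negative $t$, and they solve (1.2).

Conjugation exchanges $k_1$ and $k_2$, so the solution is real. Its relative rate perturbation is $2\operatorname{Re}(x_{(1,0)}\mathrm e^{\lambda t})+O(\mathrm e^{2\sigma_*t})$, so it is nonconstant. It is nonnegative for sufficiently negative $t$. Its conserved masses equal their limits at $-\infty$, which are one. A time translation finishes the proof. ∎

## Appendix C. Nonlinear stability without a spectral gap

*Proof of Theorem 4.2.* The resolvent $\mathcal R=(\mathrm{Id}-M)^{-1}$ may grow like $|s|^{1/2}$, so a direct iteration loses time derivatives. We avoid the loss by using logarithmic rates. Each nonlinear term then either gains half a derivative or involves only the differences in (2.7).

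**Averaged resolvent bounds.** By (4.1) and the absence of poles, $\|\mathcal R(s)\|\le C(1+|s|)^{1/2}$ on $\mathbb C_+$. By (2.6), $\mathcal R$ is bounded on $\operatorname{Re}s=1$.

Fix a unit vector $z$ and put $x=\mathcal R(s)z$. Then

$$
\operatorname{Re}\langle\mathcal R(s)z,z\rangle=\operatorname{Re}\langle(\mathrm{Id}-M(s))x,x\rangle .
$$

By (4.1), adding a constant makes this a positive harmonic function on the right half-plane. Such a function dominates the Poisson integral of its boundary values. Evaluating at $1+\mathrm ik$ gives

$$
\int_k^{k+1}\operatorname{Re}\langle(\mathrm{Id}-M(\mathrm i\omega))x,x\rangle\,d\omega\le C\qquad(k\in\mathbb Z).
$$

For large $|\omega|$, the integrand is at least $c|\omega|^{-1/2}|x|^2$. Since $M-P=O(|\omega|^{-1/2})$, it also dominates a positive multiple of (2.7).

Write $\nabla_ex=\mathrm e^{-\mathrm i\omega\delta_e}x_{j(e)}-x_{i(e)}$. Summing over an orthonormal basis of vectors $z$, we obtain

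$$
\|\mathcal R\|_{L^2(k,k+1)}\le C(1+|k|)^{1/4},\qquad \|\nabla_e\mathcal R\|_{L^2(k,k+1)}\le C. \tag{C.1}
$$

**Function spaces.** We use weighted amalgam spaces [15] on the Fourier side. For $\beta\ge0$ and $\mathsf p\in\{2,\infty\}$, let $\mathcal A^{\mathsf p}_\beta$ be the Banach space of real functions $u(t)=\int\mathrm e^{\mathrm i\omega t}\hat u(\omega)\,d\omega$ that vanish for $t\le0$ and have finite norm

$$
\sum_{k\in\mathbb Z}(1+|k|)^\beta\,\|\hat u\|_{L^{\mathsf p}(k,k+1)} .
$$

Values may be scalars, vectors, or elements of $\mathbb B$ or $\mathbb B^1$. These functions are continuous, and tend to zero at infinity by the Riemann–Lebesgue lemma.

Applying Cauchy–Schwarz to the convolution of each pair of unit pieces gives

$$
\mathcal A^2_\beta\cdot\mathcal A^2_\beta\subset\mathcal A^\infty_\beta\subset\mathcal A^2_\beta , \tag{C.2}
$$

with the corresponding norm bounds. A convergent power series without constant or linear terms therefore maps a neighborhood of zero in $\mathcal A^2_\beta$ analytically into $\mathcal A^\infty_\beta$.

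The multipliers used below are holomorphic near $\mathbb C_+$ and polynomially bounded there, so they preserve vanishing for $t\le0$. Indeed, after division by a high power of $1+\epsilon s$, each is a uniform limit of polynomials in the causal multiplier $(1+s)^{-1}$. One then lets $\epsilon\to0$ by dominated convergence.

For a vector function $Y$, write $Y_e(t)=Y_{j(e)}(t-\delta_e)$ and $\nabla_eY=Y_e-Y_{i(e)}$. Define

$$
\mathcal Y=\{Y\in\mathcal A^2_0:\ \nabla_eY\in\mathcal A^2_{1/4}\text{ for all }e\},\qquad \mathcal K_if=\bar\nu_i^{-1}\big(\mathcal N_if-f(\theta_i)\big),
$$

and give $\mathcal Y$ the sum of these norms. By (C.1) and (2.3), the following maps are bounded:

$$
\mathcal R:\mathcal A^\infty_{1/4}\to\mathcal Y,\qquad \mathcal K_i:\mathcal A^{\mathsf p}_0(\mathbb B)\to\mathcal A^{\mathsf p}_{1/2},\qquad \mathcal Q_i:\mathcal A^2_0(\mathbb B)\to\mathcal A^2_0(\mathbb B^1). \tag{C.3}
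$$

Two integrations by parts in time give $\|I_i\|_{\mathcal A^\infty_0(\mathbb B)}\le C\|I\|_{C^3}$.

**The fixed point.** The unknowns are $Y\in\mathcal Y$ and $f_i\in\mathcal A^2_0(\mathbb B)$. Put $q_i=\mathcal Q_if_i$ and $\gamma_i=\mathcal K_if_i$. With sums taken over connections entering $i$, define

$$
h_i=\sum_e\bar\nu_{j(e)}\Big[(\mathrm e^{Y_e}-1-Y_e)\,\mathcal S_e\phi_i+(\mathrm e^{Y_e}-1)\,\mathcal S_eq_i\Big]+I_i(\phi_i+q_i),
$$

$$
F_i=\log\sum_e\pi_e\mathrm e^{\nabla_eY}-\sum_e\pi_e\nabla_eY .
$$

Consider the system

$$
f_i=\sum_e\bar\nu_{j(e)}Y_e\,\mathcal S_e\phi_i+h_i,\qquad Y=\mathcal R\big[F+\log(1+\gamma)-\gamma+\mathcal Kh\big], \tag{C.4}
$$

where the logarithm and $\mathcal K$ act componentwise.

Since $\sum_e\pi_e=1$, the function $F_i$ vanishes to second order in the differences $\nabla_eY$. By (C.2), $F\in\mathcal A^\infty_{1/4}$ and $h_i\in\mathcal A^\infty_0(\mathbb B)$. By (C.2) and (C.3), both $\mathcal Kh$ and $\log(1+\gamma)-\gamma$ lie in $\mathcal A^\infty_{1/2}$.

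The right sides of (C.4) therefore define an analytic map of $(Y,f,I)$ near zero, with values in the space of unknowns. Its derivative in $(Y,f)$ at zero has a single nonzero block, which sends $Y$ to $f$. This derivative is nilpotent. The implicit function theorem gives a solution of norm $O(\|I\|_{C^3})$.

**Recovering the density.** Set $p_i=\phi_i+q_i$ and $\nu_i=\bar\nu_i\mathrm e^{Y_i}$. The first equation in (C.4) says that the current, including the pulse, is

$$
\mathcal J_i=\bar\nu_i\mathbf 1_{v>H_i}+a_iq_i-(D_iq_i)'+f_i .
$$

Fourier inversion of (2.1) then gives the first equation in (1.2), with reinjected rate $\mathcal J_i(t-\tau_i,\theta_i)$. It remains to check that $\mathcal J_i(t,\theta_i)=\nu_i(t)$.

Since $\bar\nu_i\gamma_i=-D_i(\theta_i)q_i'(\theta_i)$, evaluating (1.1) at threshold gives

$$
\mathcal J_i(t,\theta_i)=\bar\nu_i(1+\gamma_i)\sum_e\pi_e\mathrm e^{Y_e}.
$$

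Applying $\mathcal K$ to the first equation in (C.4) gives $\gamma=(M-P)Y+\mathcal Kh$. The second equation thus reads $(\mathrm{Id}-P)Y=F+\log(1+\gamma)$, or equivalently

$$
Y_i=\log\sum_e\pi_e\mathrm e^{Y_e}+\log(1+\gamma_i).
$$

This is the required identity.

The solution is stationary for $t\le0$, so it is normalized. It is nonnegative when $I$ is small. The uniform bound and the convergence follow from $Y\in\mathcal A^2_0$ and $q_i\in\mathcal A^2_0(\mathbb B^1)$. ∎

## References

[1] L. Falorsi, G. V. Vinci and M. Mattia. Spectral theory for population density dynamics of spiking neurons with refractoriness. arXiv:2607.20699, 2026.

[2] N. Brunel and V. Hakim. Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. *Neural Comput.* 11:1621–1671, 1999. Equation numbers refer to arXiv:cond-mat/9904278.

[3] N. Brunel. Dynamics of sparsely connected networks of excitatory and inhibitory spiking neurons. *J. Comput. Neurosci.* 8:183–208, 2000.

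[4] B. Lindner and L. Schimansky-Geier. Transmission of noise coded versus additive signals through a neuronal ensemble. *Phys. Rev. Lett.* 86:2934–2937, 2001.

[5] M. J. E. Richardson. Firing-rate response of linear and nonlinear integrate-and-fire neurons to modulated current-based and conductance-based synaptic drive. *Phys. Rev. E* 76:021919, 2007.

[6] M. J. Cáceres, J. A. Cañizo and A. Ramos-Lora. On the asymptotic behavior of the NNLIF neuron model for general connectivity strength. arXiv:2401.13534, 2024.

[7] A. Kumar, S. Schrader, A. Aertsen and S. Rotter. The high-conductance state of cortical networks. *Neural Comput.* 20:1–43, 2008.

[8] B. Kriener, H. Enger, T. Tetzlaff, H. E. Plesser, M.-O. Gewaltig and G. T. Einevoll. Dynamics of self-sustained asynchronous-irregular activity in random networks of spiking neurons with strong synapses. *Front. Comput. Neurosci.* 8:136, 2014.

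[9] C. E. Avellar and J. K. Hale. On the zeros of exponential polynomials. *J. Math. Anal. Appl.* 73:434–452, 1980.

[10] A. R. Fioravanti, C. Bonnet and H. Özbay. Stability of fractional neutral systems with multiple delays and poles asymptotic to the imaginary axis. *Proc. 49th IEEE Conference on Decision and Control*, 2010.

[11] M. L. Lapidus and M. van Frankenhuysen. Complex dimensions of self-similar fractal strings and Diophantine approximation. *Experiment. Math.* 12:41–69, 2003.

[12] W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785, Springer, 1980.

[13] W. M. Schmidt. Badly approximable systems of linear forms. *J. Number Theory* 1:139–154, 1969.

[14] E. C. Titchmarsh. *Eigenfunction Expansions Associated with Second-Order Differential Equations, Part I*. 2nd ed., Oxford University Press, 1962.

[15] J. J. F. Fournier and J. Stewart. Amalgams of $L^p$ and $\ell^q$. *Bull. Amer. Math. Soc.* 13:1–21, 1985.
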